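# Fully First-Order Layers under Slater's Condition Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex optimization layer can be differentiated with two solves and a finite difference. Known stationarity rates for the resulting training objective need a Lipschitz solution map, usually obtained from a uniform linear independence constraint qualification (LICQ). We study what remains when only Slater's condition, or just a bound on the multipliers, is kept. The objective need not be Lipschitz, but its gradient is square integrable, with a bound free of the LICQ constant and of the number of constraints.

Consequently, a randomized two-solve layer finds a $(\delta,\epsilon)$-Goldstein stationary point in $O(p\delta^{-2}\epsilon^{-3}+p^2\delta^{-1}\epsilon^{-5})$ solves, where $p$ is the number of parameters entering the constraints. The number $d$ of trainable weights does not appear, and the second term disappears when the parameters are affine in the weights.

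We also prove that a polynomial factor is unavoidable. With $p=d$ and all other constants fixed, every randomized black-box algorithm needs $d^{1/3-o(1)}$ solves, even with exact hypergradients. This bound also holds for rounds of parallel solves, where the exponent is sharp.

## 1 Introduction

An optimization layer outputs the solution of a convex program whose data depend on trainable weights (Amos & Kolter, 2017; Agrawal et al., 2019). Training through it is a bilevel problem with a nonsmooth, nonconvex objective. Kornowski et al. (2024) gave first-order rates for this objective under linear constraints. They raised two questions: whether the guarantees extend to general convex constraints, and whether they can be dimension-free without exact duals.

Zhao et al. (2025) obtained the rate $\tilde O(\delta^{-1}\epsilon^{-3})$ for a class of well-behaved convex constraints. They assume that the active set is identified and that the active Jacobian has a uniformly bounded pseudoinverse. Such assumptions fail for very simple layers. Consider this variant of an example of Robinson (1982):

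$$\min_y\ \tfrac12y_1^2+\tfrac12(y_2+1)^2\quad\text{s.t.}\quad |x_1-x_2y_1|\le y_2 .$$

This is a projection onto two half-planes, and Slater's condition holds. Yet $y_1^*=x_1/x_2$ whenever $|x_1|\le x_2^2$ and $x_2\ne0$. The solution map is not Lipschitz near the origin, so rates that depend on its Lipschitz constant give no guarantee.

Our approach replaces a uniform bound on the hypergradient by an average bound. The hypergradient is a mixed second derivative of a weakly convex value function. Its square is therefore controlled by a trace of that function's Hessian. After a suitable random perturbation, this trace is controlled by the divergence of a bounded vector field, and the divergence theorem bounds its mean.

We make three contributions.

- **Regularity.** With bounded multipliers, the training objective lies in $W^{1,2}_{\rm loc}$. A two-solve estimator has bounded second moment, however small the finite-difference step (Theorems 4.1 and 4.2).
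- **Convergence without LICQ.** We obtain a Goldstein rate for the original objective. It depends on the number $p$ of constraint parameters, but not on the dimensions of $x$ and $y$ or on the number of constraints (Theorem 4.3).
- **Impossibility of a fully dimension-free rate.** Under Slater's condition, $p^{1/3-o(1)}$ solves are necessary even at constant accuracy (Theorem 5.1).

**Table 1.** Goldstein stationarity of the training objective. The first row counts gradient evaluations and the others count lower-level solves.

| Result | Constraints | Regularity | Complexity |
|---|---|---|---|
| Kornowski et al. (2024) | linear | full row rank, Lipschitz solution | $\tilde O(d\delta^{-1}\epsilon^{-3})$; $\tilde O(\delta^{-1}\epsilon^{-4})$ with exact duals |
| Zhao et al. (2025) | smooth convex | uniform LICQ, bounded multipliers, known active set | $\tilde O(\delta^{-1}\epsilon^{-3})$ |
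| Theorem 4.3, affine parameters | convex | bounded multipliers | $O(p\delta^{-2}\epsilon^{-3})$ |
| Theorem 4.3, smooth parameters | convex | bounded multipliers | $O(p\delta^{-2}\epsilon^{-3}+p^2\delta^{-1}\epsilon^{-5})$ |
| Theorem 5.1, lower bound | convex | uniform Slater | $p^{1/3-o(1)}$ |

## 2 Related Works

**Differentiable optimization.** Backpropagation by a perturbed solve goes back at least to Domke (2010). It underlies the bilevel method of Kwon et al. (2023) and the layers of Paulus et al. (2024) and Zhao et al. (2025). Our finite difference is of this type. What is new is the choice of evaluation point and the analysis for degenerate constraints.

**Constrained bilevel optimization.** Penalty methods guarantee KKT-type stationarity of a reformulation (Lu & Mei, 2024; Shen et al., 2026). Hong and Grigas (2026) give rates for a barrier surrogate over a fixed polytope. Jiang et al. (2026) examine the regularity assumptions used in this literature. Square-root stability of solutions without LICQ is classical (Bonnans & Shapiro, 2000). We know of no earlier first-order Goldstein rate for the non-Lipschitz objectives that arise here.

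**Oracle complexity.** For Lipschitz functions, the Goldstein rate $\delta^{-1}\epsilon^{-3}$ is due to Zhang et al. (2020). Kornowski (2026) proved it optimal for zero-respecting methods. Our outer loop is the stochastic method of Cutkosky et al. (2023).

Our lower bound uses randomly rotated chains (Nemirovski, 1994; Carmon et al., 2020), a wall in the spirit of Bubeck et al. (2019), and control functions for differences of convex functions (Veselý & Zajíček, 1989). As in Kornowski (2026), monotone terms absorb the derivatives of gates. The new difficulty is to realize a hard function by a convex program whose constants do not grow with the dimension.

## 3 Problem Statement

Let $x\in\mathbb R^d$ be the weights, and let $\theta(x)\in\mathbb R^p$ be the parameters passed to the constraints. For a closed convex set $Y\subseteq\mathbb R^n$, consider

$$\min_x F(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in Y}\{g(x,y):h(\theta(x),y)\le0\},\tag{P0}$$

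where $h=\sup_{i\in I}h_i$. The index set is arbitrary, so second-order cone and semidefinite constraints are included. The choice $\theta(x)=x$ allows general coupling. For finitely many constraints affine in $(x,y)$, one can take $\theta$ affine and $p\le|I|$.

**Assumption 3.1.**

1. $f$ is $L$-Lipschitz and $C$-smooth. The function $g$ is $C$-smooth and $\mu$-strongly convex in $y$.
2. Each $h_i$ is $C_h$-smooth and convex in $y$. The function $h$ is finite, and $h(\cdot,y)$ is $L_h$-Lipschitz for $y\in Y$.
3. $\theta$ is twice continuously differentiable. Its Jacobian satisfies $\|J(x)\|\le1$, and $\|\nabla^2\langle\xi,\theta\rangle(x)\|\le C_\theta\|\xi\|$.

**Assumption 3.2 (Bounded multipliers).** For every $x$, the lower level is feasible and the constraint $h\le0$ has a Lagrange multiplier at most $\Lambda$.

This holds under a uniform Slater condition: for each $x$, some $\bar y\in Y$ and $s>0$ satisfy $h(\theta(x),\bar y)\le-s$ and $g(x,\bar y)-g(x,y^*)\le\Lambda s$. For finite $I$, it is the bound on $\|\lambda^*\|_1$ already assumed by Zhao et al. Equalities with bounded multipliers can be written as two inequalities.

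Enlarge $C$ so that $C\ge\Lambda C_h$, and put

$$B=\Lambda L_h,\qquad A=6C^2/\mu,\qquad A'=8L^2/\mu,\qquad t_0=\mu/(8C).$$

**Definition 3.3 (Goldstein stationarity).** For $F\in W^{1,2}_{\rm loc}$, let $\partial_\delta F(x)$ be the smallest closed convex set containing $\nabla F(z)$ for almost every $z$ in the ball $\mathbb B(x,\delta)$. The point $x$ is $(\delta,\epsilon)$-stationary if $\operatorname{dist}(0,\partial_\delta F(x))\le\epsilon$.

For Lipschitz $F$, this implies the usual notion. For continuously differentiable $F$, the two coincide.

## 4 First-Order Differentiation without LICQ

### 4.1 Value-Function Reformulation

For $|t|\le t_0$, define

$$V_t(x)=\min_{y\in Y}\ g(x,y)+tf(x,y)+\Lambda h_+(\theta(x),y),\qquad h_+=\max(h,0).\tag{P1}$$

By Assumption 3.2, the minimizer at $t=0$ is $y^*(x)$. A *solve* returns the minimizer of (P1) and a subgradient $v_t$ of the weakly convex function $V_t$ at $x$. The $x$-gradient of the Lagrangian at any optimal primal-dual pair is such a subgradient (Appendix A.5). Multipliers need not be unique.

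**Theorem 4.1 (Regularity).** *Under Assumptions 3.1 and 3.2, $F\in W^{1,2}_{\rm loc}(\mathbb R^d)$, and*

$$\|y^*(x)-y^*(x')\|^2\le\tfrac{16}{\mu}\big(B\|x-x'\|+A\|x-x'\|^2\big).\tag{1}$$

### 4.2 Randomized Finite-Difference Hypergradients

The large part of a hypergradient lies in the row space of $J$, so we perturb along that space. It matters that $J$ is evaluated at the perturbed point.

**Algorithm 1: Hypergradient oracle.** The inputs are $x$, a radius $\eta$ with $\eta C_\theta\le1/2$, and $\sigma\in(0,t_0)$.

1. Draw $\zeta$ and $\xi$ independently and uniformly from the unit balls of $\mathbb R^d$ and $\mathbb R^p$.
2. Let $Z$ be the solution of $Z=x+2\eta\zeta+\eta J(Z)^\top\xi$.
3. Solve (P1) at $Z$ with $t=0$ and $t=\sigma$.
4. Return $\hat g=(v_\sigma-v_0)/\sigma$.

Step 2 is a contraction involving only vector-Jacobian products of $\theta$, and we treat it as exact. It is explicit when $\theta$ is affine.

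**Theorem 4.2 (Oracle guarantee).** *Let $G(x)=\mathbb EF(Z)$ and $\bar\nabla F(x)=\mathbb E\nabla F(Z)$. Under Assumptions 3.1 and 3.2, $\bar\nabla F(x)\in\partial_{3\eta}F(x)$ and*

$$\mathbb E\|\hat g\|^2\le\Gamma^2:=pA'(52A+6B/\eta).$$

*Both $\mathbb E\hat g$ and $\bar\nabla F(x)$ lie within distance*

$$\beta:=2\eta C_\theta\Gamma+\frac{d\sigma L^2}{4\mu\eta}$$

*of $\nabla G(x)$.*

Since $\Gamma$ does not depend on $\sigma$, the term containing $d$ can be made small at no cost in variance.

### 4.3 Convergence Guarantee

Let $\Delta\ge\sup_{\mathbb B(x_0,\delta)}F-\inf F$. By (1), this supremum is at most $F(x_0)+O(\sqrt\delta)$ for $\delta\le1$.

**Theorem 4.3.** *Under Assumptions 3.1 and 3.2, for $\delta,\epsilon\in(0,1]$, clipped momentum driven by Algorithm 1 returns $x_{\rm out}$ with $\mathbb E\operatorname{dist}(0,\partial_\delta F(x_{\rm out}))\le\epsilon$ after*

$$O\!\left(\Big(\frac p\delta+\frac{p^2}{\epsilon^2}\Big)\frac1{\delta\epsilon^3}\right)$$

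*solves. If $\theta$ is affine, $O(p\delta^{-2}\epsilon^{-3})$ solves suffice. The hidden constants depend only on $L,C,\mu,B,C_\theta,\Delta$.*

**Proposition 4.4 (Inexact solves).** *Let $\theta$ be affine. Theorem 4.3 remains true, with accuracy $2\epsilon$, if each $v_t$ is the Lagrangian gradient at a primal-dual pair with duality gap at most $\nu$. It suffices to take $\nu$ inverse polynomial in $d,p,1/\delta,1/\epsilon$.*

## 5 Lower Bound under Slater's Condition

We now take $\theta(x)=x$ and give the algorithm a stronger oracle. A *local query* at $x$ reveals the germ at $x$ of

$$x'\mapsto\big(f(x',\cdot),g(x',\cdot),h(x',\cdot)\big).$$

This determines the whole lower-level problem at $x$, all its tilted solutions and value subgradients, and every existing derivative of $F$ at $x$.

**Theorem 5.1.** *There are absolute constants $L,C,\Lambda,L_h,\Delta$ with the following property. Fix $\gamma>0$ and $q\ge1$, and let $d$ be sufficiently large. Consider any randomized algorithm making at most $d^{1/3-\gamma}$ rounds of at most $d^q$ local queries each. There is an instance of (P0) with these constants, $\mu=1$ and Slater margin $s=1$, on which the output is $(1,1/100)$-stationary with probability at most $1/10$.*

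*In this instance, $F$ is infinitely differentiable and $n$ depends only on $\gamma$.*

Queries may have any norm. In particular, no number of solves depending only on $\delta$, $\epsilon$, $\Delta$ and the constants in Section 3 suffices.

The construction hides $K$ directions that must be found in sequence. The next direction has slope about $\sqrt K$ over a width $\tau\approx d^{-1/2}$. Realizing this slope changes the gradient of the value function by about $K\tau$. These changes are orthogonal, so bounded multipliers permit $K^{3/2}\tau\approx1$, or $K\approx d^{1/3}$. A single chain of this length would violate (1). We therefore arrange the directions in a tree that forgets fine information as coarse progress is made.

To show that the exponent is sharp, we adapt the smoothing and reweighting technique of parallel convex optimization (Bubeck et al., 2019; Carmon et al., 2023).

**Proposition 5.2.** *Fix $\delta,\epsilon,\Delta$ and the constants of Section 3. Then $O(d^{1/3})$ rounds of $\operatorname{poly}(d)$ solves find a $(\delta,\epsilon)$-stationary point with probability $1-o(1)$ as $d\to\infty$.*

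## 6 Conclusion

Slater's condition suffices to train through a strongly convex layer with two solves per step. The price of dropping further regularity is polynomial in the number of constraint parameters, and a polynomial price is necessary.

Some gaps remain. For $\theta(x)=x$, the dimension exponent is exactly $1/3$ for parallel rounds, but we only place it between $1/3$ and $1$ for total solves. We do not claim optimal exponents in $\delta$ and $\epsilon$. The lower bound uses an infinite constraint family accessed through $h$, so it does not cover algorithms that read an explicit finite list of smooth constraints.

# Appendix

## A Proofs and Technical Details for Section 4

### A.1 The value function

Let $W(x,\vartheta,t)$ be the value of (P1) with $\theta(x)$ replaced by a free variable $\vartheta$. Put $F_\sigma=(V_\sigma-V_0)/\sigma$.

**Lemma A.1.** *For $|t|\le t_0$:*

1. *$W+\frac A2(\|x\|^2+\|\vartheta\|^2)+\frac{A'}2t^2$ is convex.*
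2. *$W$ is concave in $t$ and $B$-Lipschitz in $\vartheta$, and $W-C\|x\|^2$ is concave in $x$.*
3. *Inequality (1) holds, and $0\le F-F_\sigma\le\sigma L^2/(2\mu)$.*

*Proof.* Add the zero function to the family $(h_i)$. Take two points whose $x,\vartheta,y,t$ components differ in norm by $a,b,c,e$. Pair the difference of gradients with the difference of points. For $g$, $\Lambda h_i$ and $tf$, respectively, the result is at least

$$\mu c^2-2Cac-Ca^2,\qquad -2Cbc-Cb^2,\qquad -t_0C(a^2+c^2)-2Le\sqrt{a^2+c^2}.$$

By Young's inequality, the sum is at least $\frac\mu4c^2-A(a^2+b^2)-A'e^2$. Hence

$$g+tf+\Lambda h_i+\tfrac A2(\|x\|^2+\|\vartheta\|^2)+\tfrac{A'}2t^2-\tfrac\mu8\|y\|^2\tag{2}$$

is jointly convex. Take the supremum over $i$, add back $\frac\mu8\|y\|^2$, and minimize over $Y$. This proves part 1. Each property in part 2 holds for fixed $y$ and survives the infimum.

For part 3, put $P=(x,\theta(x))$, $P'=(x',\theta(x'))$ and $\tilde W(P)=W(P,0)+\frac A2\|P\|^2$. The midpoint inequality for the supremum of (2) gives

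$$\tfrac\mu{16}\|y^*(x)-y^*(x')\|^2\le\tilde W(P)+\tilde W(P')-2\tilde W\big(\tfrac{P+P'}2\big).$$

Use the minimizer at the midpoint as a trial point at $P$ and $P'$. The right side is then at most $B\|x-x'\|+(C/4+A/2)\|x-x'\|^2$, which proves (1).

The trial point $y^*$ gives $V_\sigma\le V_0+\sigma F$. Strong convexity gives $V_\sigma\ge V_0+\sigma F+\min_{s\ge0}(\mu s^2/2-\sigma Ls)$. These prove the last claim. ∎

### A.2 The second moment

For fixed $x'$ and $\xi$, let $Z$ solve $Z=x'+\eta J(Z)^\top\xi$. The contraction and implicit function theorems show that $Z$ is continuously differentiable, with

$$D_{x'}Z=S:=\big(I-\eta\nabla^2\langle\xi,\theta\rangle(Z)\big)^{-1},\qquad D_\xi Z=\eta SJ(Z)^\top.$$

The matrix $S$ is symmetric, $\frac23I\preceq S\preceq2I$, and $\|S-I\|\le2\eta C_\theta$. The map $x'\mapsto Z$ is a diffeomorphism moving points by at most $\eta$. Therefore the point $Z$ in Algorithm 1 has a bounded density, supported in $\mathbb B(x,3\eta)$ and bounded away from zero on $\mathbb B(x,\eta)$.

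**Lemma A.2.** *Almost surely $\hat g=\nabla F_\sigma(Z)$, and $\mathbb E\|\nabla F_\sigma(Z)\|^2\le\Gamma^2$.*

*Proof.* First replace $W$ by a mollification of radius less than $t_0-\sigma$, and set $V_t(z)=W(z,\theta(z),t)$. Parts 1 and 2 of Lemma A.1 persist. Thus $\mathcal H=\nabla^2W+\operatorname{diag}(AI,AI,A')$ satisfies

$$\mathcal H\succeq0,\qquad \mathcal H_{tt}\le A',\qquad \mathcal H_{xx}\preceq2AI.$$

Put $T=\operatorname{tr}(J^\top\mathcal H_{\vartheta\vartheta}J)$. Cauchy–Schwarz for the form $\mathcal H$ gives

$$\|\partial_t\nabla V_t\|^2=\|\mathcal H_{xt}+J^\top\mathcal H_{\vartheta t}\|^2\le4AA'+2A'T.\tag{3}$$

Fix $\zeta$ and $t$, and consider the vector field $X(\xi)=\nabla_\vartheta W(Z,\theta(Z),t)$. It satisfies $\|X\|\le B$ and

$$\eta^{-1}\operatorname{div}X=\operatorname{tr}\big((\mathcal H_{\vartheta\vartheta}-AI)JSJ^\top\big)+\operatorname{tr}\big(J^\top\mathcal H_{\vartheta x}S\big).$$

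The first trace is at least $\frac23T-2Ap$. For the second, choose an orthonormal basis $(e_i)$ with at most $p$ vectors outside $\ker J$. Another application of Cauchy–Schwarz gives

$$\Big|\sum_i\langle Je_i,\mathcal H_{\vartheta x}Se_i\rangle\Big|\le\sqrt{8ApT}\le T/3+6Ap.$$

Hence $T\le3\eta^{-1}\operatorname{div}X+24Ap$. The divergence theorem on the unit ball of $\mathbb R^p$ gives $\mathbb E_\xi\operatorname{div}X\le pB$. Together with (3), this yields $\mathbb E\|\partial_t\nabla V_t(Z)\|^2\le\Gamma^2$. Jensen's inequality over $t\in[0,\sigma]$ proves the bound for the mollified function.

The mollified functions $V_t$ have Hessians bounded below by $-(2A+BC_\theta)I$ and converge pointwise. Their limit is therefore weakly convex and differentiable almost everywhere. Gradients of pointwise convergent finite convex functions converge wherever the limit is differentiable (Rockafellar, 1970, Theorem 24.5). Since $Z$ has a density, Fatou's lemma completes the bound. At differentiability points $v_t=\nabla V_t$, so $\hat g=\nabla F_\sigma(Z)$ almost surely. ∎

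### A.3 Proofs of Theorems 4.1 and 4.2

By Lemma A.2 and the lower bound on the density, $\nabla F_\sigma$ is bounded in $L^2(\mathbb B(x,\eta))$ for every $x$, uniformly in $\sigma$. Also $F_\sigma\to F$ uniformly. Hence $F\in W^{1,2}_{\rm loc}$ and $\nabla F_\sigma\rightharpoonup\nabla F$ in $L^2_{\rm loc}$. With Lemma A.1, this proves Theorem 4.1.

Because $Z$ has a bounded density supported in $\mathbb B(x,3\eta)$, we have $\bar\nabla F(x)\in\partial_{3\eta}F(x)$. For the same reason, $\mathbb E\hat g\to\bar\nabla F(x)$ as $\sigma\to0$.

Let $G_\sigma(x)=\mathbb EF_\sigma(Z)$. The function $F_\sigma$ is locally Lipschitz, so $\nabla G_\sigma=\mathbb E[S\nabla F_\sigma(Z)]$. Thus

$$\|\nabla G_\sigma-\mathbb E\hat g\|\le2\eta C_\theta\Gamma.$$

The difference $G-G_\sigma$ is the average, over balls of radius $2\eta$, of a continuous function bounded by $\sigma L^2/(2\mu)$. By the divergence theorem, it is continuously differentiable with gradient norm at most $d\sigma L^2/(4\mu\eta)$. Therefore $\|\mathbb E\hat g-\nabla G\|\le\beta$. Letting $\sigma\to0$ gives the bound for $\bar\nabla F$. ∎

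### A.4 Proof of Theorem 4.3

Let $\eta$ be the largest number satisfying

$$\eta\le\delta/6,\qquad \eta C_\theta\le1/2,\qquad 2\eta C_\theta\Gamma\le\epsilon/24.$$

Then $\Gamma^2=O(p/\delta+p^2/\epsilon^2)$, and $\Gamma^2=O(p/\delta)$ when $C_\theta=0$. Choose $\sigma=\min\{t_0/2,\mu\eta\epsilon/(6dL^2)\}$, so that $\beta\le\epsilon/12$. Set

$$M=\lceil64\Gamma^2/\epsilon^2\rceil,\quad N=\lceil4\Delta/(\delta\epsilon)\rceil,\quad D=\frac{\delta}{2M},\quad \alpha=\frac D{\Gamma\sqrt M}.$$

Following Cutkosky et al. (2023), run $N$ consecutive epochs from $x_0$. An epoch starting at $z_0$ sets $q_1=0$ and performs, for $i=1,\dots,M$,

$$z_i=z_{i-1}+q_i,\qquad w_i=z_{i-1}+s_iq_i,\qquad q_{i+1}=\Pi_D(q_i-\alpha\hat g_i).$$

Here $s_i$ is uniform on $[0,1]$, $\hat g_i$ is the output of Algorithm 1 at $w_i$, and $\Pi_D$ projects onto $\mathbb B(0,D)$. Output the starting point of a uniformly random epoch.

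The regret bound for projected gradient descent gives

$$\sum_i\langle\hat g_i,q_i\rangle+D\Big\|\sum_i\hat g_i\Big\|\le\frac{D^2}{2\alpha}+\frac\alpha2\sum_i\|\hat g_i\|^2.$$

The right side has expectation at most $D\Gamma\sqrt M$. Moreover,

$$\mathbb E[G(z_i)-G(z_{i-1})]=\mathbb E\langle\nabla G(w_i),q_i\rangle\le\mathbb E\langle\hat g_i,q_i\rangle+\beta D.$$

The average of the vectors $\bar\nabla F(w_i)$ belongs to $\partial_\delta F(z_0)$. By Theorem 4.2 and orthogonality of martingale differences, its expected distance from the average of the $\hat g_i$ is at most $\Gamma/\sqrt M+2\beta$. Consequently,

$$\mathbb E\operatorname{dist}(0,\partial_\delta F(z_0))\le\frac{\mathbb E[G(z_0)-G(z_M)]}{DM}+\frac{2\Gamma}{\sqrt M}+3\beta.$$

Average over epochs and use $G(x_0)-\inf G\le\Delta$. The result is at most $\epsilon/2+\epsilon/4+\epsilon/4$. There are $2MN$ solves. ∎

### A.5 Proof of Proposition 4.4

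Let $\mathcal L=g+tf+\sum_i\lambda_ih_i$, with $\lambda\ge0$ and $\sum_i\lambda_i\le\Lambda$. Suppose $(\tilde y,\lambda)$ has duality gap at most $\nu$ for (P1) at $z$. By strong convexity, the minimizer $\hat y$ of $\mathcal L$ over $Y$ is within $O(\sqrt\nu)$ of $\tilde y$. Up to an error $O(\sqrt\nu)$, we may therefore use $v=\nabla_x\mathcal L(z,\hat y)$.

The tangent inequality for a convex combination of the functions (2) gives

$$V_t(z')\ge V_t(z)-\nu+\langle v,z'-z\rangle-A\|z'-z\|^2.$$

For nonlinear $\theta$, the same inequality holds with $A+BC_\theta$ in place of $A$. Taking $\nu=0$ justifies the description of a solve in Section 4.1.

For affine $\theta$, the function $\tilde V=V_t+A\|\cdot\|^2$ is convex. The trial-point argument of Lemma A.1 bounds its symmetric second difference at displacement $w$ by $2B\|w\|+3A\|w\|^2$. Hence its gradient has oscillation $\Omega=O(B+A\delta)$ on $\mathbb B(x,\delta)$.

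For $0<\ell\le\eta$, testing the last display at $z'=z\pm\ell e_i$ gives

$$|v_i-\partial_iV_t(z)|\le\omega_i(z)+\nu/\ell,\qquad \omega_i(z)=\partial_i\tilde V(z+\ell e_i)-\partial_i\tilde V(z-\ell e_i)\in[0,\Omega].$$

Given $\xi$, the point $Z$ is uniform on a ball of radius $2\eta$. The laws of $Z\pm\ell e_i$ have total variation distance at most $d\ell/\eta$, so $\mathbb E\omega_i\le\Omega d\ell/\eta$. Thus

$$\mathbb E\|v-\nabla V_t(Z)\|^2\le2d\big(\Omega^2d\ell/\eta+\nu^2/\ell^2\big).$$

Inverse polynomial choices of $\ell$ and $\nu$ make the root mean square error in $\hat g$ at most $\epsilon/12$. Repeat Appendix A.4 with $\Gamma+\epsilon$ in the definitions of $M$ and $\alpha$, and with $\beta\le\epsilon/6$. ∎

## B Proofs and Technical Details for Section 5

Notation in this appendix is local.

### B.1 A monotone function on a tree

Fix an integer $H$ with $H/(3H+5)>1/3-\gamma$. Let $b$ be the largest multiple of $8$ with $b^{3H+5}\le d$, and set

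$$K=b^H,\qquad m=b^2K,\qquad \tau=1/(m\sqrt K).$$

Constants $C_H$ depend only on $H$, and $o(1)$ terms tend to zero uniformly as $d\to\infty$.

Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and $S'\le2$. Define odd functions by

$$\psi_M'(s)=S(|s|-1)\big(1-S(|s|/M-3)\big),\qquad \phi_0'(s)=1-S(|s|-3),$$

and put $\phi_j=\psi_{b^j}+b\psi_{b^{j-1}}$ for $j\ge1$. For $M\ge1$, the function $\psi_M$ vanishes on $[-1,1]$, has slope $1$ for $2\le|s|\le3M$, and is bounded by $4M$. Also $|\phi_j|\le8b^j$.

Index the coordinates of $a\in\mathbb R^K$ by the leaves $0,\dots,K-1$ of an ordered $b$-ary tree of height $H$. Identify each node with its set of leaves. Put $\omega_j(s)=S(|s|/b^j-2)$ and $\lambda_j=\frac34-\frac j{4H}$. For a node $v$ of height $j$, define

$$c_v=b^{-j}\sum_{k\in v}\phi_j(a_k),\qquad \ell_v=b^{-j}\sum_{k\in v}\omega_j(a_k),\qquad \alpha_v=\tfrac\pi2S\big(8H(\ell_v-\lambda_j)\big).$$

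For a non-root node $w$, let $r_w=\cos\alpha_w\prod_{w'<w}\sin\alpha_{w'}$, where $w'$ ranges over earlier siblings. The squares $r_w^2$ of siblings sum to at most $1$, with equality if one of their angles is zero.

Set $T_v=c_v$ at leaves. With $E=2000H$, define recursively

$$T_v=E^jc_v+\sum_{w\text{ child of }v}r_w^2T_w,\qquad \Phi=T_{\rm root}+\frac1K\sum_k\psi_m(a_k).$$

Induction gives $|T_v|\le16(Eb)^j$, so $|\Phi|\le5m$ for large $d$. Note that $\partial_k\Phi=0$ when $|a_k|>4m$.

**Lemma B.1.** *If at most $K/4$ coordinates satisfy $|a_k|>3m$, then $\sum_k\partial_k\Phi(a)\ge1/4$.*

*Proof.* Let $v$ have height $j\ge1$, and let $k$ belong to its child $w$. The weights $r_{w'}^2$ of its children depend on $a_k$ only through $\sin^2\alpha_w$. Their derivatives with respect to this quantity have absolute sum at most $2$. Moreover,

$$|\partial_k\sin^2\alpha_w|\le16\pi Hb^{-2(j-1)},$$

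and this derivative vanishes unless $2b^{j-1}\le|a_k|\le3b^{j-1}$.

Differentiating the weights therefore contributes at most $512\pi HE^{j-1}b^{1-j}\le E^jb^{1-j}$ in absolute value. On the same range, the term $b\psi_{b^{j-1}}$ in $E^jc_v$ contributes exactly $E^jb^{1-j}$. Hence

$$\partial_kT_v\ge E^jb^{-j}\psi_{b^j}'(a_k)+r_w^2\,\partial_kT_w.\tag{4}$$

By induction, all these partial derivatives are nonnegative.

We claim that $\ell_v\le\lambda_j+\frac1{8H}$ implies $\sum_k\partial_kT_v\ge1$. At a leaf, the hypothesis gives $|a_k|<3$, where $\phi_0'=1$. For $j\ge1$, there are two cases.

- Some child has $\ell_w\le\lambda_{j-1}$. Then the weights sum to $1$, and every child with positive weight satisfies the inductive hypothesis. The claim follows from (4).
- Every child has $\ell_w>\lambda_{j-1}$. Then the average of $\omega_{j-1}-\omega_j$ over $v$ is at least $1/(8H)$. Since $\omega_{j-1}-\omega_j\le\psi'_{b^j}$, the first terms in (4) sum to at least $E^j/(8H)\ge1$.

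If $\ell_{\rm root}\le1/2$, the claim proves the lemma. Otherwise more than $K/2$ coordinates have $|a_k|>2$. At least $K/4$ of them then satisfy $\psi_m'(a_k)=1$. ∎

### B.2 Control functions

Let $R_v$ be the product of the $r_w$ along the path from the root to $v$, with $R_{\rm root}=1$. Define

$$\Phi_j=(H+1)E^j\sum_{v\text{ of height }j}R_v^2c_v\quad(0\le j\le H),\qquad \Phi_{H+1}=\frac1K\sum_k\psi_m(a_k).$$

Then $\Phi=\Phi_{H+1}+\frac1{H+1}\sum_{j\le H}\Phi_j$.

**Lemma B.2.** *There are functions $Q_j\ge0$ with Lipschitz gradients, and numbers $A_j,s_j$, such that $|\Phi_j|\le A_j$ and both functions $Q_j\pm\Phi_j$ are*

- *bounded in absolute value by $Kms_j$,*
- *$\sqrt K s_j$-Lipschitz, and*
- *$(s_j/m)$-weakly convex.*

*One can take $A_j=C_Hb^j$ and $s_j=C_Hb^{1-j}$ for $j\le H$, and $A_{H+1}=4m$, $s_{H+1}=20/K$.*

*Proof.* Dots denote derivatives in a direction $e$. Let $\mathbf 1_i(s)$ indicate $2b^i\le|s|\le3b^i$, and put

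$$\kappa_j(s)=\sum_{i=j}^{H-1}b^{-3i}\mathbf 1_i(s),\qquad \mathcal E_j=\sum_k\kappa_j(a_k)e_k^2.$$

For $w$ of height $i<H$, the chain rule and Cauchy–Schwarz give

$$\dot\alpha_w^2+|\ddot\alpha_w|\le C_Hb^{-3i}\sum_{k\in w}\mathbf 1_i(a_k)e_k^2.$$

A vector $r=(r_w)$ of siblings consists of spherical coordinates. Its first and second partial derivatives in the angles have norm at most $1$. For siblings of height at least $j$, it follows that $\|\dot r\|^2+\|\ddot r\|\le C_Hb\mathcal E_j$.

The vector $R=(R_v)$ at height $j$ is a product of at most $H$ block-diagonal matrices whose blocks are such columns $r$. Each matrix has norm at most $1$. The product rule gives

$$\|R\|\le1,\qquad \|\dot R\|^2+\|\ddot R\|\le C_Hb\mathcal E_j.\tag{5}$$

We also have

$$|c_v|\le8b^j,\qquad \dot c_v^2\le b^{-j}\sum_{k\in v}\phi_j'(a_k)^2e_k^2,\qquad |\ddot c_v|\le b^{-j}\sum_{k\in v}|\phi_j''(a_k)|e_k^2.$$

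For $j\le H$, these estimates yield $|\Phi_j|\le C_Hb^j$ and $\|\nabla\Phi_j\|\le C_Hb^{1-j/2}\le C_H\sqrt Kb^{1-j}$. Differentiate twice and use $4|R_v\dot R_v\dot c_v|\le2b^j\dot R_v^2+2b^{-j}R_v^2\dot c_v^2$ to obtain

$$|\ddot\Phi_j|\le C_Hb^{j+1}\mathcal E_j+(H+1)E^j\sum_vR_v^2\big(2b^{-j}\dot c_v^2+|\ddot c_v|\big).\tag{6}$$

For $1\le j\le H$, this is at most $\sum_kD_j(a_k)e_k^2$, where

$$D_j=C_H\big(b^{j+1}\kappa_j+b^{-2j}(\phi_j')^2+b^{-j}|\phi_j''|\big).$$

For $j=H+1$, the same bound holds with $D_{H+1}=|\psi_m''|/K$.

At the leaves, $\phi_0'$ does not vanish near zero, so we add a gated correction. Put $P=\sum_kR_k^2c_k^2$. Then $0\le P\le16$ and $\|\nabla P\|\le C_H\sqrt b$. Using (5) and $8|R_k\dot R_kc_k\dot c_k|\le R_k^2\dot c_k^2+16\dot R_k^2c_k^2$, we get

$$\ddot P\ge\sum_kR_k^2\dot c_k^2-C_Hb\mathcal E_0-8\sum_k|\ddot c_k|.$$

By (6), the second derivatives of $2(H+1)P\pm\Phi_0$ are at least $-\sum_kD_0(a_k)e_k^2$, with $D_0=C_H(b\kappa_0+|\phi_0''|)$.

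Every $D_j$ is even and supported in $1\le|s|\le4m$. Its integral $I_j=\int_0^\infty D_j$ is at most $C_Hb^{1-j}$ for $j\le H$, and $I_{H+1}=2/K$. Define an even function $q_j$ by

$$q_j(0)=q_j'(0)=0,\qquad q_j''=D_j-\frac{I_j}{4m}\mathbf 1\{4m\le|s|\le8m\}.$$

It vanishes on $[-1,1]$, is $I_j$-Lipschitz, and takes values in $[0,8mI_j]$. The functions

$$Q_j=\sum_kq_j(a_k)+2(H+1)\mathbf 1\{j=0\}P$$

have all the stated properties. ∎

Call a leaf *low* if all its base-$b$ digits are less than $b/2$.

**Lemma B.3.** *Let $t$ be low. On the open set where $|a_k|<1$ for all $k\ge t$, no $\Phi_j$ or $Q_j$ depends on the coordinates $k>t$.*

*Proof.* In each ancestor $v$ of $t$, including $t$ itself, at most half the leaves precede $t$. Thus $\ell_v\le1/2$ and $\alpha_v=0$. It follows that $R_k=0$ for every leaf $k>t$, which removes the terms containing $\phi_0(a_k)$. All other scalar functions of these coordinates vanish on $[-1,1]$. ∎

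### B.3 The bilevel instance

Let $u_0,\dots,u_{K-1}\in\mathbb R^d$ be orthonormal. Write $x_k=\langle u_k,x\rangle$ and $a_k=x_k/\tau$, and let $x_\perp$ be the component orthogonal to all $u_k$.

We first define cutoffs to handle large queries. Let $\varpi(0)=0$ and $\varpi'(s)=2s(1-S(K|s|-1))$. Then $\varpi(s)=s^2$ for $|s|\le1/K$, and

$$0\le\varpi(s)\le\min(s^2,4/K^2),\qquad |\varpi'|\le4/K,\qquad |\varpi''|\le10.$$

Put

$$N(x)^2=1+\|x\|^2-\sum_k\big(x_k^2-\varpi(x_k)\big).$$

Thus $N^2=1+\|x_\perp\|^2+o(1)$ and $\nabla N=x_\perp/N+o(1)$. The Hessian of $N$ is bounded by an absolute constant. With $\varrho=\sqrt{bK}$, define

$$\chi_0=1-S(\|x\|/\varrho-2),\qquad \chi=\chi_0\big(1-S(N/100-1)\big),\qquad w(s)=20\int_0^sS(r/\varrho-1)\,dr.$$

The lower-level variables are $(y_0,\dots,y_{H+1},z)\in Y=\mathbb R^{H+3}$. The instance is

$$\begin{aligned}
g&=\tfrac12\|y\|^2+\tfrac12(z+1)^2,\\
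h&=\sum_{j=0}^{H+1}\frac{A_j}m\Big(\Big|y_j-\frac{\chi\Phi_j(a)}m\Big|+\frac{\chi Q_j(a)}m\Big)-z,\\
f&=y_{H+1}+\frac1{H+1}\sum_{j\le H}y_j+\chi_0N+w(\|x\|).
\end{aligned}$$

**Lemma B.4.** *This instance satisfies Assumption 3.1 and the uniform Slater condition with absolute constants. Its objective is*

$$F=\chi\Phi(a)/m+\chi_0N+w(\|x\|),$$

*and $\sup_{\mathbb B(0,1)}F-\inf F\le12$.*

*Proof.* Consider $x\mapsto A_jm^{-2}(Q_j\pm\Phi_j)(a)$. By Lemma B.2 and $1/\tau=m\sqrt K$, its supremum norm, Lipschitz constant and weak convexity constant are each at most $KA_js_j/m$. These numbers sum to at most $80+C_H/b\le81$.

The cutoff $\chi\in[0,1]$ has first and second derivatives bounded by absolute constants. Multiplication by $\chi$ therefore preserves the three bounds up to an absolute factor. Writing each absolute value as a maximum shows that $h$ is Lipschitz in $x$ and that $h+c\|x\|^2$ is jointly convex, for an absolute $c$.

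Hence $h$ is a supremum of functions of the form affine minus $c\|x\|^2$. These are $2c$-smooth and affine in $(y,z)$. The first and second derivatives of $f$ are also bounded by absolute constants.

At the optimum, $z$ equals the nonnegative sum in the definition of $h$. After eliminating $z$, the optimality condition at $y_j=\chi\Phi_j/m$ is

$$0\in y_j+(z+1)(A_j/m)[-1,1].$$

It holds because $|\Phi_j|\le A_j$. This identifies the solution and gives $z^*\le81$. Increasing $z^*$ by $1$ produces a Slater point of margin $1$ at extra cost at most $83$. The formula for $F$ follows, and the gap bound follows from $|\Phi|\le5m$. ∎

### B.4 Proof of Theorem 5.1

Let $t<K/8$ be low. Let $x'$ be the component of $x$ orthogonal to $u_0,\dots,u_{t-1}$. Call $x$ *$t$-typical* if

$$|x_k|\le(\tau/300)\|x'\|\qquad\text{for all }k\ge t.$$

The *$t$-truncated instance* is obtained by replacing $u_k$ with $0$ for $k>t$ in all formulas.

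**Lemma B.5.** *If $x$ is $t$-typical, then the true and $t$-truncated instances have the same germ at $x$, and $x$ is not $(1,1/100)$-stationary.*

*Proof.* If $\|x\|>3\varrho$, neither germ depends on the $u_k$. Otherwise $|x_k|<1/K$ for $k\ge t$. The two versions of $N$ then agree near $x$, and $\|x'\|\le N(x)$. If $N(x)>200$, then $\chi$ vanishes near $x$. In the remaining case,

$$|x_k|<\tau\qquad(k\ge t),\tag{7}$$

and Lemma B.3 applies. This proves the first claim.

For the second, we exhibit a unit vector $v$ with $\partial_vF\ge1/50-o(1)$ throughout $\mathbb B(x,1)$. On this ball, $w'(\|\cdot\|)$ varies by $o(1)$. Along any direction in which $\Phi(a)$ is constant,

$$\partial_vF=\chi_0(1+e_1)\,\partial_vN+(N+e_2)\,\partial_v\chi_0+\partial_v[w(\|\cdot\|)],\tag{8}$$

where $|e_1|\le0.1$ and $|e_2|\le5$.

*Case 1: $w'(\|x\|)\ge1/50$.* Then $\|x\|\ge\varrho$. Remove from $x$ all components $x_ku_k$ with $|x_k|\le2$, and normalize the result to obtain $v$. The removed part has norm at most $2\sqrt K=o(\varrho)$. Thus $v$ is within $o(1)$ of the radial direction throughout the ball.

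The retained coordinates exceed $1>4m\tau$ in absolute value on the ball, so (8) applies. Its first term is at least $-o(1)$, because $\langle x_\perp,\tilde x_\perp\rangle\ge-1/4$ for $\tilde x\in\mathbb B(x,1)$. Its second term is nonzero only at radii in $[2\varrho,3\varrho]$. There it is at least $-7$, while $w'=20$. Hence $\partial_vF\ge1/50-o(1)$.

In the remaining cases, $w'(\|x\|)<1/50$, so $\chi_0=1$ on the ball.

*Case 2: $\|x_\perp\|>10$.* Take $v=x_\perp/\|x_\perp\|$. Then $\partial_vN\ge0.8$ on the ball, and (8) gives $\partial_vF\ge0.7-o(1)$.

*Case 3: $\|x_\perp\|\le10$.* Now $\chi=1$ on the ball, and (7) holds. At any point of the ball, the number of coordinates exceeding $3m\tau=3/\sqrt K$ in absolute value is at most

$$t+(3/\sqrt K-\tau)^{-2}\le K/4.$$

Take $v=K^{-1/2}\sum_ku_k$. Then $\partial_v(\Phi(a)/m)=\sum_k\partial_k\Phi\ge1/4$ by Lemma B.1. Since $\partial_vN=o(1)$, we obtain $\partial_vF\ge1/4-1/50-o(1)$. ∎

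There are $(b/8)(b/2)^{H-1}$ low leaves below $K/8$. List them as $t_1<t_2<\cdots$. By the choice of $H$, their number exceeds $d^{1/3-\gamma}+1$ for large $d$.

Choose the orthonormal frame uniformly at random. Fix the algorithm's random seed, and treat its output as one extra round of queries. Extend the algorithm arbitrarily to all transcripts. Consider the auxiliary run in which round $i$ is answered using the $t_i$-truncated instance.

Queries in round $i$ of this run depend only on $(u_k)_{k<t_i}$. Given these vectors, each remaining $u_k$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. By spherical concentration, a given query fails to be $t_i$-typical with probability at most

$$2K\exp\!\Big(-\frac{d\tau^2}{4\cdot300^2}\Big)\le2K\exp\!\Big(-\frac b{4\cdot300^2}\Big).$$

A union bound over polynomially many queries shows that all are typical with probability $1-o(1)$. On this event, Lemma B.5 and induction show that the auxiliary run equals the true run, and that its output is not stationary. Averaging over the seed and then fixing a frame proves the theorem. ∎

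### B.5 Proof of Proposition 5.2

Let $\rho=\delta/(8\sqrt d)$ and $G(x)=\mathbb EF(x+\rho\zeta)$, where $\zeta$ is standard Gaussian. By (1), $|F(x)-F(x')|=O(1+\|x-x'\|)$. Also $\mathbb P(\rho\|\zeta\|\ge\delta/4)\le e^{-d/2}$. In particular, $G(x_0)-\inf G\le\Delta+o(1)$.

*Smoothing preserves a descent direction.* If $\bar x$ is not $(\delta,\epsilon)$-stationary, separation gives a unit $u$ with $\langle\nabla F,u\rangle\ge\epsilon$ almost everywhere on $\mathbb B(\bar x,\delta)$. Split the Gaussian density using a radial cutoff between $\delta/4$ and $\delta/2$. Integration by parts and the tail bound show that the outer part contributes $o(1)$ to $\nabla G$. Hence

$$\langle\nabla G,u\rangle\ge\epsilon-o(1)\quad\text{on }\mathbb B(\bar x,\delta/2).\tag{9}$$

*One round gives a local model.* Fix $x$ and $q'$ with $\|q'\|\le\delta$, and put $\bar g(q)=\int_0^1\nabla G(x+sq)\,ds$. Let $s$ be uniform on $[0,1]$ and $e=s(q-q')/\rho$. A change of Gaussian measure gives

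$$\bar g(q)=\rho^{-1}\mathbb E\Big[\big(F(x+sq'+\rho\zeta)-F(x)\big)\exp\big(\langle e,\zeta\rangle-\tfrac12\|e\|^2\big)(\zeta-e)\Big].$$

The evaluation points do not depend on $q$. For $q\in\mathbb B(q',\rho)$, the integrand has polynomially bounded second moment, and $\bar g$ has a polynomial Lipschitz constant.

Apply coordinatewise median-of-means on a net of size $e^{O(d\log d)}$, and interpolate with a partition of unity. With $\operatorname{poly}(d)$ parallel solves, this produces a continuous $\hat g$ within $1/d$ of $\bar g$ on that ball, except with probability $e^{-d}$. Assume all these estimates succeed.

*An epoch.* Set $M=\lceil4d^{1/3}\rceil$, $D=\delta/(2M)$ and $\alpha=\rho^2/(2D\epsilon)$. For large $d$, we have $D\ge\rho$ and $M\rho^2\ge2D^2$. Start at $\bar x$ with $q_0=0$. In round $i\le M$, build the model at the current point with $q'=q_{i-1}$. Brouwer's theorem gives $q_i\in\mathbb B(q_{i-1},\rho)$ satisfying

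$$q_i=\Pi_D(q_{i-1}-\alpha_ig_i),\qquad g_i=\hat g(q_i),\qquad \alpha_i=\min\{\alpha,\rho/\|g_i\|\}.$$

Move by $q_i$ if $\langle g_i,q_i\rangle<0$, and otherwise stay. Put $\Sigma=\sum_i(-\langle g_i,q_i\rangle)_+$. The epoch decreases $G$ by at least $\Sigma-\delta/(2d)$.

Suppose $\bar x$ is not stationary. By (9), $\langle g_i,u\rangle\ge\epsilon/2$. Write $-\alpha_ig_i=q_i-q_{i-1}+n_i$, where $n_i$ is an outward normal to $\mathbb B(0,D)$ at $q_i$. Pair this identity with $q_i+Du/2$ and sum:

$$\alpha\Sigma\ge-\frac{D^2}8+\sum_i\Big(\frac{D\epsilon\alpha_i}4+\frac12\|q_i-q_{i-1}\|^2+\frac D2\|n_i\|\Big).$$

For each $i$, either $\alpha_i=\alpha$ or $\|q_i-q_{i-1}\|+\|n_i\|\ge\rho$. In both cases the summand is at least $\rho^2/8$. Thus $\alpha\Sigma\ge M\rho^2/16$, that is, $\Sigma\ge\delta\epsilon/16$.

Stop at the first epoch with $\Sigma<\delta\epsilon/16$ and output its starting point, which must be stationary. Every earlier epoch decreases $G$ by at least $\delta\epsilon/17$. There are therefore $O(1+\Delta/(\delta\epsilon))$ epochs, each with $O(d^{1/3})$ rounds. ∎
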